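# Subspace-Preserving Bilinear Pooling by Well-Spread Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted Random Maclaurin (SRM) multiplies two projections of a feature vector under $K$ cyclic shifts. Every set of $K$ shifts gives the same variance. We ask whether the choice matters when an $r$-dimensional subspace of $d\times d$ matrices must be preserved, and show that with Haar orthogonal projections it is decisive. For any $K$-regular pairing with $K\le d/4$, $m=Kd$ features and $r\le m$, the worst-case root-mean-square distortion is, up to absolute constants,
$$\sqrt{\frac rm}+\frac{\min(r,d)}{m}\Big(\lambda+\sqrt{K\log 2r}+\log 2r\Big),$$
where $\lambda$ is the second singular value of the pairing. We also determine all moments of orders $2$ to $d$. In this range, consecutive shifts have distortion at least $0.4$ once $r\ge d-1$, while random shifts are optimal up to constants among regular pairings. For $d$ a power of two and $d\log(d/\delta)\le r\le c\varepsilon^2d^2$, we obtain a subspace embedding for the quadratic kernel with error $\varepsilon$, failure probability $\delta$ and optimal dimension $O(r/\varepsilon^2)$. It costs $d\operatorname{polylog}(d/\delta)$ operations plus one multiplication per feature.

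## Introduction

Bilinear pooling represents local features $x_1,\dots,x_N\in\mathbb R^d$ by the matrix $A=\sum_t x_tx_t^\top$. Compact bilinear pooling (Gao et al. 2016) replaces $A$ by a random linear sketch $\Phi A\in\mathbb R^m$. Random Maclaurin (RM) (Kar and Karnick 2012) spends two fresh projection vectors on each coordinate of the sketch. Yu, Li, and Li (2021) proposed SRM, which reuses these vectors under the shifts $0,1,\dots,K-1$, and analyzed its variance.

Variance describes one pair of images. Guarantees for regression and principal component analysis require control of all linear combinations of the training features. For a subspace $\mathcal E\subseteq\mathbb R^{d\times d}$, define
$$\operatorname{dist}(\Phi,\mathcal E)=\sup_{A\in\mathcal E,\ |A|=1}\big||\Phi A|^2-1\big|,\qquad \Delta_p(r)=\sup_{\dim\mathcal E\le r}\|\operatorname{dist}(\Phi,\mathcal E)\|_p .$$
Here $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Throughout,
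$$s=\min(r,d),\qquad \ell=p+\log r .$$

We ask which shifts make $\Delta_p(r)$ small. More generally, we allow any regular bipartite graph to decide which projections are multiplied. Our contributions are as follows.

- With $D$ independent sign projections on each side, all $K$-regular pairings have the same order of distortion, and it stays above a multiple of $\sqrt{s/D}$. This holds for $K\ge\log r$, $s\le D$ and $3\le r\le KD\le d^2/4$ (Theorem 1).
- With Haar orthogonal projections, we determine $\Delta_p(r)$ for every pairing with $K\le d/4$, every $r\le Kd$ and every $2\le p\le d$ (Theorem 2). The pairing enters only through its degree and second singular value.
- For $d$ a power of two and $d\log(d/\delta)\le r\le c\varepsilon^2d^2$, well-spread shifts give an embedding of optimal dimension with one multiplication per feature (Theorem 3).

| Method | Sufficient dimension $m$ | Cost of $\Phi(xx^\top)$ |
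|---|---|---|
| Tensor Sketch (Avron, Nguyen, and Woodruff 2014) | $O(r^2/(\varepsilon^2\delta))$ | $O(d+m\log m)$ |
| RM (Beretta and Musco 2026) | $O(r\log^3(r/\varepsilon\delta)/\varepsilon^2)$ | $O(dm)$ |
| TensorSRHT (Ahle et al. 2020) | $r\operatorname{polylog}(d/\varepsilon\delta)/\varepsilon^2$ | $O(d\log d+m)$ |
| Theorem 3, in its stated range | $O(r/\varepsilon^2)$ | $d\operatorname{polylog}(d/\delta)+m$ |

Table 1: Subspace embeddings for the quadratic kernel. A second sketch can reduce the first three to the optimal dimension, at the cost of computing and processing the longer intermediate vector.

## Related Work

One line of work concerns the sketches themselves. Orthogonal projections are known to reduce variance (Yu et al. 2016; Wacker, Kanagawa, and Filippone 2022). The subspace bounds for RM (Bujanović et al. 2024; Beretta and Musco 2026) use the independence of its coordinates, which shifting destroys. The closest precedent for our dependence on a spectral gap is deterministic matrix completion (Heiman, Schechtman, and Shraibman 2014; Bhojanapalli and Jain 2014). There, sampling along an expander approximately preserves tangent spaces at incoherent low-rank matrices. We treat all subspaces and obtain matching bounds. One of our hard examples is such a tangent space.

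A second line concerns random matrices with dependent summands. Minsker and Wei (2019) bound matrix U-statistics, and Bandeira et al. (2025) bound matrix chaoses. These general inequalities contain logarithmic factors that a two-sided estimate cannot always afford. We instead view a random matrix as an operator on low-degree polynomials, following Heidary (2026) and Bandeira et al. (2026). Heidary's shared-factor inequality, in which dimension and degree add rather than multiply, is a close relative of our Lemma 1. Our passage from Haar to Gaussian matrices adapts the conditioning argument of Marcus and Pisier (1981) and Tropp (2012).

## Shifted Random Maclaurin on a Graph

Let $G$ be a $D\times D$ zero-one matrix with all row and column sums $K$, and put $m=KD$. Given independent uniform sign vectors $w_i,w'_j\in\{\pm1\}^d$, define
$$\Phi A=m^{-1/2}\big(w_i^\top Aw'_j\big)_{G_{ij}=1}.\tag{1}$$
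A shift set $S\subseteq\mathbb Z_D$ corresponds to $G_{ij}=\mathbf 1\{j-i\in S\}$. For $S=\{0,\dots,K-1\}$, this is SRM. The map is linear in $A$, so it also covers SRM+, which is applied after matrix normalization.

The variance of $\langle\Phi A,\Phi B\rangle$ does not depend on the choice of $G$. Indeed, the covariance of two summands depends only on which endpoints their edges share, and regularity fixes the number of pairs of each kind. For sign projections, the distortion is also insensitive to $G$.

**Theorem 1.** *Suppose $3\le r\le m\le d^2/4$, $s\le D$ and $K\ge\log r$. For every $K$-regular $G$, the map (1) satisfies*
$$\Delta_2(r)\asymp\sqrt{s/D}+\sqrt{r/m}.$$

Adding shifts does not reduce the first term. It arises because the projection matrices are not isometries.

## From SRM to Orthogonal SRM

We now take $D=d$, close to the setting $D=500$, $d=512$ used by Yu, Li, and Li. Let $U,V$ be orthogonal matrices with rows $u_i,v_j$, and define
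$$\Phi A=\sqrt{d/K}\,\big(u_i^\top Av_j\big)_{G_{ij}=1},\qquad m=Kd.\tag{2}$$

> **Algorithm 1: Orthogonal SRM**
>
> **Input:** local features $x_1,\dots,x_N$, a shift set $S$ of size $K$, orthogonal $U,V$
> 1. For each $t$, compute $y_t=\sqrt{d/K}\,Ux_t$ and $z_t=Vx_t$.
> 2. Return $\sum_t y_t(i)\,z_t(i+k)$ for all $i\in\mathbb Z_d$ and $k\in S$.

Put $H=G-\frac Kd\mathbf 1\mathbf 1^\top$ and $\lambda=\|H\|_{\rm op}$. Orthogonality gives
$$|\Phi A|^2-|A|^2=\frac dK\sum_{i,j}H_{ij}(u_i^\top Av_j)^2.\tag{3}$$
For a shift set, $\lambda$ is the largest nontrivial Fourier coefficient,
$$\lambda=\max_{t\in\mathbb Z_d\setminus\{0\}}\Big|\sum_{k\in S}e^{2\pi\mathrm ikt/d}\Big|.$$
For independent Haar matrices $U,V$, the variance is again the same for all $K$-regular $G$. The distortion is not.

**Theorem 2.** *Let $U,V$ be independent Haar orthogonal matrices, and let $G$ be $K$-regular with $1\le K\le d/4$. For $1\le r\le m$ and $2\le p\le d$, the map (2) satisfies*
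$$\Delta_p(r)\asymp\sqrt{\frac{r+p}{m}}+\frac{s+p}{m}\Big(\lambda+\sqrt{K\ell}+\ell\Big).$$
*The lower bound holds even if only subspaces of symmetric matrices are allowed.*

Call $G$ *well spread* if $\lambda\le4\sqrt{K\log d}$. For a shift set, one Fourier transform checks this condition.

**Corollary 1.** *Under the assumptions of Theorem 2:*

1. *Consecutive shifts satisfy $\Delta_2(r)\ge0.4$ whenever $r\ge d-1$.*
2. *A uniformly random set of $K$ shifts is well spread with probability at least $1-4/d^3$.*
3. *A well-spread $G$ minimizes $\Delta_p(r)$ among all $K$-regular graphs up to an absolute constant, simultaneously for all $r$ and $p$.*
4. *A well-spread $G$ satisfies $\Delta_p(r)\asymp\sqrt{r/m}$ whenever $r\ge d(p+\log d)$.*

**Remark 1.** At $r=d$ and $K=\lfloor d/4\rfloor$, consecutive shifts have constant distortion, whereas random shifts have distortion of order $\sqrt{\log d/d}$. Their cost and variance are identical. Since $\Delta_4\asymp\Delta_2$, the Paley–Zygmund inequality shows that distortion of order $\Delta_2$ occurs with constant probability on some subspace.

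## Fast and Compact Subspace Embedding

The dense matrices in Algorithm 1 can be replaced by short products of sparse ones.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d$ be a power of two, $\varepsilon,\delta\in(0,1/3)$ and $r\ge d\log(d/\delta)$. Suppose $K=\lceil Cr/(\varepsilon^2d)\rceil\le d/4$, and fix a well-spread set of $K$ shifts. There are random orthogonal $U,V$, generated from $O(\log d\cdot\log(d/\delta))$ bits, such that*
$$\mathbb P\{\operatorname{dist}(\Phi,\mathcal E)>\varepsilon\}\le\delta\quad\text{whenever }\dim\mathcal E\le r.$$
*Computing $\Phi(xx^\top)$ takes $d\operatorname{polylog}(d/\delta)$ arithmetic operations and $m=O(r/\varepsilon^2)$ further multiplications.*

This dimension is optimal among all oblivious linear embeddings (Nelson and Nguyen 2014). If $K>d/4$, the uncompressed matrix already has $O(r/\varepsilon^2)$ entries.

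## Analysis

We use Gaussian concentration, net bounds, Bernstein's inequality and Sudakov's inequality in their standard forms (Vershynin 2018). We also use hypercontractivity (Janson 1997): a Euclidean-valued Gaussian chaos $\psi$ of order $k$ satisfies $\|\psi\|_t\le(t-1)^{k/2}\|\psi\|_2$ for $t\ge2$.

### A Moment Inequality

Let $g_i,h_j$, $1\le i,j\le D$, be independent standard Gaussian vectors in $\mathbb R^d$. Put $X_i=g_ig_i^\top-I$ and $X'_j=h_jh_j^\top-I$. Let $P$ be the orthogonal projection onto an $r$-dimensional space $\mathcal E\subseteq\mathbb R^{d\times d}$. For any real $D\times D$ matrix $H$, define a symmetric operator on $\mathcal E$ by
$$YA=P\sum_{i,j}H_{ij}X_iAX'_j.$$
Write $\lambda=\|H\|_{\rm op}$, let $\kappa$ be the largest Euclidean norm of a row or column of $H$, and let $\eta=\max|H_{ij}|$.

**Theorem 4.** *For $p\ge2$, set $\mu=s+\ell$ and $\nu=r+\ell\mu$. Then*
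$$\big\|\,\|Y\|_{\rm op}\big\|_p\lesssim\sqrt{r+\ell}\,|H|+\mu\lambda+\sqrt{\mu\nu}\,\kappa+\nu\eta.$$

For $r=1$, this has the form of the scalar inequality of Giné, Latała, and Zinn (2000).

**Reduction to polynomials.** Set $q=\lceil\ell\rceil$ and $n=2q$. Let $\mathcal P_n$ consist of the polynomials, with values in a Euclidean space, of degree at most $n$ in $g$ and at most $n$ in $h$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let $\Lambda$ be the supremum of $|\langle\psi,Y\psi\rangle|$ over unit $\mathcal E$-valued $\psi\in\mathcal P_n$.

Multiplication by $Y$ raises each degree by at most two. For an orthonormal basis $A_1,\dots,A_r$ of $\mathcal E$, it follows that
$$\mathbb E\operatorname{tr}Y^{2q}=\sum_k\|Y^qA_k\|^2\le r\Lambda^{2q}.$$
Hence $\|\,\|Y\|_{\rm op}\|_p\le\sqrt e\,\Lambda$. We fix such a $\psi$ and bound $\langle\psi,Y\psi\rangle$.

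Let $\partial_{ia}$ be differentiation in $g_{ia}$. Its adjoint is $\partial_{ia}^*=g_{ia}-\partial_{ia}$, and
$$\partial_{ia}\partial_{kb}^*=\delta_{ik}\delta_{ab}+\partial_{kb}^*\partial_{ia}.\tag{4}$$
Let $\mathbb E_i$ average over $g_i$, and put $Q_i=I-\mathbb E_i$. The operator $N_i=\sum_a\partial_{ia}^*\partial_{ia}$ measures Hermite degree in $g_i$. Thus $Q_i\preceq N_i$, and $\sum_iN_i\preceq n$ on $\mathcal P_n$. For matrix-valued $\phi$, define
$$(\operatorname{div}_i\phi)_c=\sum_a\partial_{ia}\phi_{ac},\qquad T_i=\operatorname{div}_i^*\operatorname{div}_i+N_i.$$
These operators act on $g$ and the row index. Their primed versions act on $h$ and the column index, so primed and unprimed operators commute. The operators $T_i,T'_j$ are positive semidefinite and preserve $\mathcal P_n$.

The partial trace $\rho_{cc'}=\sum_aP_{ac,ac'}$ is positive semidefinite, has trace $r$, and is at most $dI$. Hence $\|\rho\|_{\rm op}\le s$. The same holds for the other partial trace.

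**Lemma 1.** *We have $\sum_i\langle\psi,T_i\psi\rangle\lesssim\mu$, the same bound for $T'_j$, and $\sum_{i,j}\langle\psi,T_iT'_j\psi\rangle\lesssim\nu$.*

*Proof.* We first show
$$\sum_i\|\operatorname{div}_i\psi\|^2\lesssim s+n.\tag{5}$$
This quadratic form is block diagonal in the joint eigenspaces of all $N_i,N'_j$. We may therefore assume that $\psi$ is a joint eigenfunction. It then depends on $g_i$ only for $i$ in a set $J$ of size at most $n$.

In the decomposition $\psi^\top g_i=\operatorname{div}_i\psi+\sum_a\partial_{ia}^*\psi_{a\cdot}$, the two terms have different Hermite degrees and are orthogonal. The left side of (5) is therefore at most $\mathbb E[Z^2|\psi|^2]$, where
$$Z=\sup_{A\in\mathcal E,\ |A|=1}\Big(\sum_{i\in J}|A^\top g_i|^2\Big)^{1/2}.$$
For fixed $A$, the expression is a $1$-Lipschitz function of $g$ with mean at most $\sqrt n$. A half-net of size $5^r$ gives $\|Z\|_{4n}\lesssim\sqrt{r+n}$. Also, $Z$ is at most the operator norm of the matrix $(g_i)_{i\in J}$, so $\|Z\|_{4n}\lesssim\sqrt{d+n}$. For $t=4n/(2n-1)$, hypercontractivity gives $\|\psi\|_t\le(t-1)^n\le3$. Hölder's inequality now proves (5).

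Next we show
$$\sum_{i,j}\|\operatorname{div}_i\operatorname{div}'_j\psi\|^2\le r+2sn+n^2.\tag{6}$$
By duality, it suffices to bound $\|PF\|^2$, where $F_{ac}=\sum_{i,j}\partial_{ia}^*\partial_{jc}'^*f_{ij}$ and the scalar $f_{ij}\in\mathcal P_n$ satisfy $\sum\|f_{ij}\|^2=1$. Applying (4) in both families gives four terms. They are $\operatorname{tr}P=r$, the term
$$\sum\rho_{cc'}\langle\partial'_{lc'}f_{ij},\partial'_{jc}f_{il}\rangle\le s\sum\|\partial'_{lc}f_{ij}\|^2\le sn,$$
its counterpart with $g$ and $h$ exchanged, and
$$\sum P_{ac,a'c'}\langle\partial_{ka'}\partial'_{lc'}f_{ij},\partial_{ia}\partial'_{jc}f_{kl}\rangle\le\sum\|\partial_{ka}\partial'_{lc}f_{ij}\|^2\le n^2.$$
This proves (6). Expanding $T_i$ and $T_iT'_j$ and using $\sum N_i,\sum N'_j\preceq n$ finishes the proof. ∎

Since $\mathbb E_iX_i\mathbb E_i=0$, multiplication by $X_i$ splits as $X_i^++X_i^-+X_i^0$, where
$$X_i^+=X_i\mathbb E_i,\qquad X_i^-=\mathbb E_iX_i,\qquad X_i^0=Q_iX_iQ_i.$$

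**Lemma 2.** *For every matrix-valued polynomial $\phi$, we have $\|X_i^-\phi\|\le\|\operatorname{div}_i\phi\|$ and $|\langle\phi,X_i^0\phi\rangle|\le4\langle\phi,T_i\phi\rangle$.*

*Proof.* Integration by parts gives $(X_i^-\phi)_{ac}=\mathbb E_i[g_{ia}(\operatorname{div}_i\phi)_c]$. The first claim is then Bessel's inequality.

For the second, put $\chi=Q_i\phi$, so that $\langle\phi,X_i^0\phi\rangle=\|\chi^\top g_i\|^2-\|\chi\|^2$. We have $\|\chi\|^2\le\langle\phi,N_i\phi\rangle$. By (4),
$$\|\chi^\top g_i\|^2\le2\|\operatorname{div}_i\phi\|^2+2\big(\|\chi\|^2+\langle\phi,N_i\phi\rangle\big)\le4\langle\phi,T_i\phi\rangle.\qquad∎$$

**Lemma 3.** *We have $\big\|P\sum_{i,j}H_{ij}X_i^+X_j'^+\psi\big\|^2\lesssim(r+n)|H|^2+n(s+n)\lambda^2$.*

*Proof.* Define $\alpha_{i,ab}\phi=\mathbb E_i[(X_i)_{ab}\phi]$, and let $\alpha_i\phi$ be the array of these values over $a,b$. Then
$$\alpha_{i,ab}\alpha_{k,a'b'}^*=\begin{cases}\alpha_{k,a'b'}^*\alpha_{i,ab},&i\ne k,\\(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})\mathbb E_i,&i=k.\end{cases}\tag{7}$$
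The entries of $X_i$ are centered, and their covariance matrix has norm $2$. Thus $\|\alpha_i\phi\|^2\le2\|Q_i\phi\|^2$, and $\sum_i\|\alpha_i\phi\|^2\le2n\|\phi\|^2$ on $\mathcal P_n$.

The quantity to be bounded is
$$\sum H_{ij}H_{kl}P_{ac,a'c'}\big\langle\alpha_{i,ab}^*\alpha_{j,ce}'^*\psi_{be},\ \alpha_{k,a'b'}^*\alpha_{l,c'e'}'^*\psi_{b'e'}\big\rangle.$$
We apply (7) in three cases.

*Both indices agree.* The four resulting terms involve $\operatorname{tr}P$, the two partial traces, and $P$. Their total is at most $(r+2s+1)|H|^2$.

*Exactly one index agrees.* Suppose $i=k$ and $j\ne l$; the other case is symmetric. The contribution is $\sum_i\sum_{j\ne l}H_{ij}H_{il}\,\beta(\mathbb E_i\alpha'_l\psi,\mathbb E_i\alpha'_j\psi)$, where
$$\beta(x,y)=\sum\rho_{cc'}\langle x_{c'e',be},y_{ce,be'}\rangle+\sum P_{b'c,bc'}\langle x_{c'e',be},y_{ce,b'e'}\rangle.$$
This bilinear form has norm at most $s+1$. Adding and subtracting the terms $j=l$ bounds the contribution by
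$$(s+1)\Big(\sum_i\Big\|\sum_jH_{ij}\alpha'_j\psi\Big\|^2+\sum_{i,j}H_{ij}^2\|\alpha'_j\psi\|^2\Big)\le4(s+1)n\lambda^2.$$

*Neither index agrees.* Put $\phi_{ij}=\alpha_i\alpha'_j\psi$, so that $\sum\|\phi_{ij}\|^2\le4n^2$. The contribution is $\sum_{i\ne k,\,j\ne l}H_{ij}H_{kl}\,\beta'(\phi_{kl},\phi_{ij})$, where
$$\beta'(x,y)=\sum P_{ac,a'c'}\langle x_{a'b',c'e',be},y_{ab,ce,b'e'}\rangle$$
has norm at most one. Let $\chi=\sum H_{ij}\phi_{ij}$. Inclusion–exclusion and $\eta\le\kappa\le\lambda$ bound the contribution by $\|\chi\|^2+12n^2\lambda^2$. Moreover,
$$\|\chi\|^2=\sum_i\Big\langle\alpha_i\psi,\sum_jH_{ij}\alpha_j'^*\chi\Big\rangle\le\sqrt{2n}\,\Big(\sum_{j,l}(H^\top H)_{jl}\langle\alpha_j'^*\chi,\alpha_l'^*\chi\rangle\Big)^{1/2}.$$
The terms $j=l$ sum to at most $2|H|^2\|\chi\|^2$. For $j\ne l$, (7) turns the inner product into that of $\alpha'_l\chi$ with a fixed permutation of the entries of $\alpha'_j\chi$. The off-diagonal part of $H^\top H$ has norm at most $\lambda^2$, so these terms sum to at most $2n\lambda^2\|\chi\|^2$. Hence $\|\chi\|^2\le4n(|H|^2+n\lambda^2)$. ∎

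*Proof of Theorem 4.* Split $\langle\psi,Y\psi\rangle$ into nine terms
$$\Sigma^{\sigma\tau}=\sum_{i,j}H_{ij}\langle\psi,X_i^\sigma X_j'^\tau\psi\rangle,\qquad\sigma,\tau\in\{+,-,0\}.$$
By adjoints and the symmetry between $g$ and $h$, four cases suffice.

Lemma 3 gives $|\Sigma^{++}|\lesssim\sqrt{r+\ell}\,|H|+\mu\lambda$. Lemmas 1 and 2 give
$$|\Sigma^{+-}|=\Big|\sum H_{ij}\langle X_i^-\psi,X_j'^-\psi\rangle\Big|\lesssim\lambda\mu,\qquad|\Sigma^{00}|\le16\eta\sum\langle\psi,T_iT'_j\psi\rangle\lesssim\eta\nu.$$
Finally, Lemma 2 implies $|\langle\phi,X_j'^0\chi\rangle|\le4\|T_j'^{1/2}\phi\|\,\|T_j'^{1/2}\chi\|$. Therefore
$$\begin{aligned}|\Sigma^{+0}|&\le4\sum_j\Big\|\sum_iH_{ij}X_i^-T_j'^{1/2}\psi\Big\|\,\|T_j'^{1/2}\psi\|\\&\le4\kappa\Big(\sum_{i,j}\langle\psi,T_iT'_j\psi\rangle\Big)^{1/2}\Big(\sum_j\langle\psi,T'_j\psi\rangle\Big)^{1/2}\lesssim\kappa\sqrt{\nu\mu}.\qquad∎\end{aligned}$$

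### Upper Bound in Theorem 2

Let $R$ be a symmetric random $k\times k$ matrix whose law is invariant under orthogonal conjugation. For symmetric $M$,
$$\mathbb E[RMR]=\theta M+\theta'\operatorname{tr}(M)I,\qquad\theta'=\mathbb ER_{12}^2,\quad\theta=\mathbb ER_{11}^2-\theta'.\tag{8}$$
For $M=e_1e_1^\top$, this follows from invariance under the stabilizer of $e_1$. Rotation and linearity give the general case.

Write the Gaussian matrix with rows $g_i$ in polar form $UR$. Then $U$ is Haar and independent of $R$, and $g_i=Ru_i$. We have $\mathbb E\operatorname{tr}R^2=d^2$ and $\mathbb E\operatorname{tr}R^4=d^2(2d+1)$, so Hölder's inequality gives $\mathbb ER_{11}\ge d/\sqrt{2d+1}$. Since $\mathbb ER_{11}^2+(d-1)\theta'=d$ and $d\ge4$,
$$\theta=\frac d{d-1}\big(\mathbb ER_{11}^2-1\big)\ge d/6.$$
Construct $V$ from the $h_j$ in the same way.

The rows and columns of $H$ sum to zero. Consequently the identity terms in $X_i,X'_j$ cancel from $Y$, and the matrices $\sum_iH_{ij}u_iu_i^\top$ and $\sum_jH_{ij}v_jv_j^\top$ are traceless. Two applications of (8) give
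$$\mathbb E[\langle A,YA\rangle\mid U,V]=\theta^2\sum_{i,j}H_{ij}(u_i^\top Av_j)^2.$$
By (3) and Jensen's inequality,
$$\|\operatorname{dist}(\Phi,\mathcal E)\|_p\le\frac{36}{m}\big\|\,\|Y\|_{\rm op}\big\|_p.$$

Apply Theorem 4 with $|H|\le\sqrt m$, $\kappa\le\sqrt K$ and $\eta\le1$. Since $\log r\le2\log s$, we have $\mu\asymp s+p\le2d$. Thus
$$\sqrt{K\mu\nu}\lesssim\sqrt{mr}+\mu\sqrt{K\ell},\qquad\nu\le\sqrt{mr}+\mu\ell.$$
This gives the upper bound. It is increasing in $r$, so it also covers smaller subspaces. ∎

### Lower Bound in Theorem 2

If $R$ is a uniformly random projection of rank $t$, then $R_{11}$ has a beta distribution. The coefficients in (8) then satisfy
$$\mathbb ER_{11}^2=\frac{t(t+2)}{k(k+2)},\qquad\theta'\le\frac{t}{k(k+2)},\qquad\theta\ge\frac23\mathbb ER_{11}^2\ge\frac{2t^2}{3k^2}.\tag{9}$$

Let $\gamma,\gamma'$ be independent standard Gaussian vectors. Put $\xi=\gamma^2-\mathbf 1$ and $\xi'=\gamma'^2-\mathbf 1$, with squares taken entrywise. The difference $\xi-\xi'$ has the law of $(2\gamma_i|\gamma'_i|)_i$. Jensen's inequality therefore gives, for every seminorm $F$ and every $p\ge1$,
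$$\|F(\xi)\|_p\ge\sqrt{2/\pi}\,\|F(\gamma)\|_p.\tag{10}$$
Each row or column $b$ of $H$ has $|b|^2\ge3K/4$ and an entry of size at least $3/4$. Using (10), and separately conditioning on the coordinate of that entry, we get
$$\|b^\top\xi\|_p\gtrsim\sqrt{Kp}+p.\tag{11}$$
We now examine three kinds of subspaces.

**A generic subspace.** Restrict $\Phi$ to the symmetric matrices, a space of dimension $k=d(d+1)/2$, and put $M=\Phi^*\Phi-I$. The symmetric part of $u_iv_j^\top$ has squared norm at least $1/2$, so $\operatorname{tr}\Phi^*\Phi\ge d^2/2$. Since $\Phi$ has rank at most $m\le d^2/4$, the largest $m$ eigenvalues of $M$ sum to at least $d^2/4$. Hence $|M|^2\ge d^4/(16m)$.

For an independent uniformly random projection $R$ of rank $r$, (8) and (9) give
$$\mathbb E\|RMR\|_{\rm op}^2\ge\frac1r\mathbb E\operatorname{tr}(RMRM)\ge\frac\theta r\,\mathbb E|M|^2\gtrsim\frac rm.$$
Some fixed subspace attains this average, so
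$$\Delta_2(r)\gtrsim\sqrt{r/m}.\tag{12}$$

**A line.** Put $x=Ue_1$ and $y=Ve_1$. For $A=e_1e_1^\top$, the error (3) is $\frac dK(x^2)^\top Hy^2$. Realize $x=\gamma/|\gamma|$ and $y=\gamma'/|\gamma'|$. Lengths and directions are independent, and $\||\gamma|^2\|_p\lesssim d$ for $p\le d$. Thus $m\Delta_p\gtrsim\|\xi^\top H\xi'\|_p$.

Two applications of (10) give
$$\|\xi^\top H\xi'\|_p\gtrsim\|\gamma^\top H\gamma'\|_p\asymp\sqrt p\,\big\||H\gamma'|\big\|_p\gtrsim\sqrt p\,|H|+p\lambda.$$
Conditioning on $\xi_1$ and $\xi'$ gives the further lower bound $\|\xi_1\|_p\|(H\xi')_1\|_p$. By (11) and $|H|^2\ge3m/4$,
$$m\Delta_p\gtrsim\sqrt{mp}+p\big(\lambda+\sqrt{Kp}+p\big).\tag{13}$$

**A tangent space.** Set $t=\min(r,d-1)$, and consider
$$A_f=(e_1f^\top+fe_1^\top)/\sqrt2,\qquad f\in\operatorname{span}(e_2,\dots,e_{t+1}).\tag{14}$$
Note that $|A_f|=|f|$. Let $\bar U,\bar V$ consist of columns $2,\dots,t+1$ of $U,V$. Put $L=\operatorname{diag}(x)\bar U$, $L'=\operatorname{diag}(y)\bar V$ and $w=H^\top x^2$. On this space, the error (3) has matrix $\frac d{2K}(B_1+B_2+B+B^\top)$, where
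$$B_1=\bar V^\top\operatorname{diag}(w)\bar V,\qquad B_2=\bar U^\top\operatorname{diag}(Hy^2)\bar U,\qquad B=L^\top HL'.$$
Replacing $y$ by $-y$ preserves the distribution, fixes $B_1+B_2$, and negates $B$. We may therefore bound $\Delta_p$ from below using $B+B^\top$ and $B_1+B_2$ separately.

For the first part, the fourth moments of a Haar matrix give
$$\mathbb EL_{ia}L_{jb}=\omega\,\delta_{ab}(\delta_{ij}-1/d),\qquad\omega=\frac1{(d-1)(d+2)},$$
and likewise for $L'$. Choose unit vectors $z,z'\perp\mathbf 1$ with $z^\top Hz'=\lambda$, and set $f=L^\top z$, $f'=L'^\top z'$. Then
$$\mathbb Ef^\top Bf'=t^2\omega^2\lambda,\qquad\mathbb Ef^\top B^\top f'=t\omega^2\lambda,\qquad\mathbb E|f|^2|f'|^2=t^2\omega^2.$$
Cauchy–Schwarz yields
$$\Delta_2(r)\ge\frac{d(t+1)}{2(d-1)(d+2)}\cdot\frac\lambda K\gtrsim\frac{s\lambda}m.\tag{15}$$

For the second part, condition on $x$. Choose $j$ with $|w_j|=\max_l|w_l|$, and put $f=\bar V^\top e_j$. The entries of $w$ sum to zero. Applying (8) to $R=\bar V\bar V^\top$ gives $\mathbb E[f^\top B_1f\mid x]=\theta w_j$. Furthermore,
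$$\mathbb E[B_2\mid x,V]=-\frac{w^\top y^2}{d-1}I,\qquad\mathbb E\big[|f|^2\mid y\big]=\frac{t(1-y_j^2)}{d-1}.$$
It follows that
$$\mathbb E[f^\top B_2f\mid x]=\frac{2t\,w_j}{(d-1)^2d(d+2)},$$
which has the same sign as $w_j$. Since $|f|^2=R_{jj}$, Cauchy–Schwarz and (9) imply
$$\mathbb E\big[\|B_1+B_2\|_{\rm op}^2\mid x\big]^{1/2}\ge\frac{2t}{3d}\max_l|w_l|.$$
Passing from $x$ to $\gamma$ as before gives
$$m\Delta_p\gtrsim s\|W\|_p,\qquad W=\max_j|(H^\top\xi)_j|.\tag{16}$$
By (11), $\|W\|_p\gtrsim\sqrt{Kp}+p$. We also claim that
$$\lambda+\mathbb EW\gtrsim\sqrt{K\log d}+\log d.\tag{17}$$

Since $\lambda^2\ge3K/4$, we may assume $d$ is large. We first obtain the term $\sqrt{K\log d}$, for which we may assume $\lambda^2\le K\log d$. The columns $b_j$ of $H$ have common squared norm $\kappa^2\ge3K/4$, and $\sum_l\langle b_j,b_l\rangle^2\le\lambda^2\kappa^2$. For each $j$, at most $6\log d$ columns therefore satisfy $\langle b_j,b_l\rangle>\kappa^2/2$. Greedy selection produces at least $d/(6\log d)$ columns at mutual distance at least $\kappa$. Sudakov's inequality and (10) give $\mathbb EW\gtrsim\sqrt{K\log d}$.

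For the term $\log d$, note that $W\ge\max_i\gamma_i^2-K|\gamma|^2/d$. Thus $\mathbb EW\ge c\log d-K$ for an absolute $c>0$. This suffices if $K\le\frac c2\log d$. Otherwise $\log d\lesssim\sqrt{K\log d}$. This proves (17).

Equations (12), (13) and (15)–(17) supply every term in Theorem 2 except $p(\sqrt{K\log r}+\log r)/m$. If $p\le s$, this is covered by (15)–(17). If $p>s$, then $\log r\le2p$, and it is covered by (13). ∎

### Proofs of the Remaining Results

*Proof of Corollary 1.* For consecutive shifts with $K\le d/4$,
$$\lambda\ge\frac{\sin(\pi K/d)}{\sin(\pi/d)}\ge0.9K.$$
When $t=d-1$, (15) gives $\Delta_2\ge\frac49\lambda/K\ge0.4$.

For random shifts, Hoeffding's inequality for sampling without replacement applies to the real and imaginary parts of each nontrivial Fourier coefficient. Each exceeds $\sqrt{8K\log d}$ in absolute value with probability at most $2d^{-4}$. A union bound proves part 2.

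For part 3, we show that $(s+p)\sqrt{K\log d}$ is dominated by the terms of $m\Delta_p$ that do not involve $\lambda$. If $s+p\le\sqrt d$, it is at most $\sqrt{m(r+p)}$. Otherwise $\ell\ge\log(s+p)\ge\frac12\log d$, and it is at most $\sqrt2(s+p)\sqrt{K\ell}$.

In part 4, $\ell+\log d\lesssim r/d\le K$. Hence $\lambda+\sqrt{K\ell}+\ell\lesssim\sqrt{Kr/d}$, and Theorem 2 gives the claim. ∎

*Proof of Theorem 1.* Write $Z_i=w_iw_i^\top-I$ and $Z'_j=w'_jw_j'^\top-I$. For $|A|=1$,
$$|\Phi A|^2-1=\frac1D\sum_i\langle A,Z_iA\rangle+\frac1D\sum_j\langle A,AZ'_j\rangle+\frac1m\sum_{i,j}G_{ij}\langle A,Z_iAZ'_j\rangle.$$
Realize $w_i=\operatorname{sign}g_i$ and $w'_j=\operatorname{sign}h_j$. Then $\mathbb E[X_i\mid w_i]=\frac2\pi Z_i$, so Jensen's inequality lets us replace $Z_i,Z'_j$ by $X_i,X'_j$ at a constant cost.

The first two terms contribute $O(\sqrt{s/D})$ by Bernstein's inequality and a net. The net is taken in $\mathcal E$ if $r\le d$, and in $\mathbb R^d$ otherwise. For the last term, apply Theorem 4 with $H=G$, $\lambda=K$ and $\ell\lesssim\min(s,K)$. It contributes $O(\sqrt{r/m}+s/D)$.

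For the lower bound, the proof of (12) applies unchanged, since again $\operatorname{tr}\Phi^*\Phi\ge d^2/2$ on symmetric matrices. On the space (14), averaging the error over the $w'_j$ leaves $\frac1{2D}f^\top(\sum_iZ_i)f$. The corresponding $t\times t$ matrix has expected squared Frobenius norm $t(t-1)/(4D)$. Hence $\Delta_2^2\ge(t-1)/(4D)\gtrsim s/D$. ∎

*Proof of Theorem 3.* We use Theorem 1.1 of O'Donnell, Servedio, and Paredes (2023). For $d$ a power of two, it provides a random orthogonal matrix whose monomial moments of degree $2k$ are within $\zeta$ of the Haar moments. The matrix is generated from $O(k\log d+\log(1/\zeta))$ bits. It is a product of $\operatorname{poly}(k\log d)\log(1/\zeta)$ gates, each applicable to a vector in $O(d)$ operations.

Fix $\mathcal E$, and let $M$ be the matrix of (3) in an orthonormal basis of $\mathcal E$. Put $q=\lceil\log(2r/\delta)\rceil\le3r/d$. For Haar $U,V$, apply Corollary 1(4) with $p=2q$ and dimension $7r$. For large $C$, its assumptions hold and it gives $\Delta_{2q}(r)\le\varepsilon/e$. Thus
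$$\mathbb E\operatorname{tr}M^{2q}\le r(\varepsilon/e)^{2q}\le\delta\varepsilon^{2q}/2.$$

By (3), each entry of $M$ is a polynomial whose coefficients have absolute sum at most $2d^4$. So $\operatorname{tr}M^{2q}$ is homogeneous of degree $4q$ in each of $U,V$, with absolute coefficient sum at most $d^{12q}$.

Draw $U,V$ independently from the cited distribution, with $k=2q$ and $\zeta=\delta\varepsilon^{2q}d^{-12q}/4$. The expected trace changes by at most $2\zeta d^{12q}=\delta\varepsilon^{2q}/2$. Markov's inequality gives failure probability at most $\delta$. Since $1/\varepsilon\le d$, we have $\log(1/\zeta)=O(q\log d)$. The bounds on randomness and time follow from Algorithm 1. ∎

## Conclusion

Variance cannot distinguish one shift set from another. With orthogonal projections, subspace distortion does, through the largest nontrivial Fourier coefficient. For $K\le d/4$, consecutive shifts fail on a subspace of dimension $d-1$, while random shifts are optimal up to constants among regular pairings.

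These results concern the linear sketch, before any element-wise normalization, and make no claim about recognition accuracy. The constants and the polylogarithmic factor in Theorem 3 are not optimized. We do not know whether a constant number of randomized Hadamard transforms can replace the matrices used there.
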